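\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of the Capacity Regret Bound\\ for Bandits with Mediator Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits bandits with mediator feedback, where each of $N$ policies is a known distribution over outcomes, and playing a policy reveals one sampled outcome and its loss. Eldowa, Cesa-Bianchi, Metelli, and Restelli proved that \textsc{Exp4} with a decreasing learning rate has regret at most $2\max\{\sqrt{e\C T\log N},\log N\}$ after $T$ rounds, where $\C$ is the chi-squared capacity of the policy set. Their proof rests on a local-norm analysis of follow the regularized leader. We prove the same theorem from first principles, by an induction on one convex function of a real variable. The algorithm and the learning rates are unchanged, and the constant $2$ improves to $1+2/e$. The argument extends to time-varying policies, and it gives a high-probability capacity bound for a modified update.
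\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner chooses repeatedly among several options and sees only the loss of the one it chose. When the options are unrelated, each must be explored separately, and the regret grows with their number. When they are related, one observation can inform the learner about many of them.

Mediator feedback \citep{papini,metelli} is a basic model of the second situation. The options, called policies, are known distributions over a shared set of outcomes, and losses are attached to the outcomes. The learner sees the outcome produced by its policy, so it learns about every policy that could have produced the same outcome. If the distributions may change from round to round, the model becomes that of bandits with expert advice \citep{auer}. In both cases, the regret should be small when the policies resemble one another. Our aim is to explain as directly as possible why the \textsc{Exp4} algorithm has this property.

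\subsection{Prior Results}
With $N$ policies, $K$ outcomes, and $T$ rounds, \citet{auer} bounded the regret of \textsc{Exp4} by $O(\sqrt{KT\log N})$. \citet{mcmahan} replaced $K$ with the overlap measure $\mathcal{S}=\sum_x\max_\theta\theta(x)$, which lies between $1$ and $\min\{K,N\}$. \citet{eldowa} then introduced the policy set capacity $\C\le\mathcal{S}-1$, which tends to zero as the policies merge. Their main result (Theorem~1 in their paper) is that \textsc{Exp4} with $\eta_t=\min\{1,\sqrt{\log N/(e\C t)}\}$ satisfies
\begin{equation}\label{eq:target}
R_T\le 2\max\bigl\{\sqrt{e\C T\log N},\,\log N\bigr\}\,.
\end{equation}
They also showed that this is nearly optimal for several families of policy sets.

Theirs is the only published proof of \eqref{eq:target} that we know. It centres the loss estimates at the observed loss and rewrites \textsc{Exp4} as follow the regularized leader (FTRL) with time-varying entropic regularizers. It then invokes a local-norm regret bound \citep[Lemma~7.14]{orabona}. That bound involves an unspecified point between the current iterate and the solution of an auxiliary Bregman minimization problem, so this solution must be computed and compared with the iterate. A second-moment calculation and a case distinction on $T$ complete the proof.

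\subsection{Contributions}
In Section~\ref{sec:main}, we prove \eqref{eq:target} without invoking any regret bound or lemma. We keep the centred estimates of \citet{eldowa} and their observation that the capacity bounds the second moment of these estimates. In place of the FTRL analysis, we consider the expected total weight of the policies, suitably scaled, \emph{as a function of the learning rate}. This function is convex and equals $N$ at zero. Playing a round does not increase its value at the current rate, and convexity keeps it at most $N$ when the rate is lowered. The theorem follows by Jensen's inequality. No regularizer, Bregman divergence, auxiliary iterate, or case distinction is needed.

The remaining results are not used in that proof. Section~\ref{sec:varying} recovers the bound of \citet[Theorem~2]{eldowa} for time-varying policies and adaptive learning rates. Section~\ref{sec:hp} gives a high-probability capacity bound, which they list as a direction for future work, for a variant of the algorithm. We do not revisit their other results, such as the best-of-both-worlds guarantees and the lower bounds.

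\subsection{Additional Related Works}
The ingredients of our proof are classical, and two earlier arguments are especially close to it. For bounded losses under full information, \citet{chernovzhdanov} handle decreasing learning rates by showing inductively that the average of the exponentiated, compensated regrets stays at most one; see also \citet{chernov}. Our invariant is a version of theirs in expectation. \citet{luo} analyse \textsc{Exp3} with a fixed rate as a drifting game, using a potential of the same centred estimates. What we add is the observation that these two ideas merge into a single induction that proves the capacity bound.

Another standard route to exponential weights goes through the logarithm of the total weight. It splits the regret into a mix-loss term and a mixability gap, shows that the cumulative mix loss is monotone in the rate, and bounds the gap by a variance \citep{cbms,derooij}. \citet{balsubramani} gives an exact form of this decomposition. The variance bounds of the first two works are stated for losses of bounded range, which the estimates of \textsc{Exp4} do not have, but they can be adapted to give \eqref{eq:target}. Our saving over that route is smaller than over FTRL: we need neither the decomposition nor the monotonicity lemma.

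Finally, \citet{drazkowski} recently obtained regret of order $\sqrt{\min\{K,N\}T}$ under mediator feedback with a different algorithm. That bound is incomparable with \eqref{eq:target}.

\section{Preliminaries}
We first recall the definition of the capacity and an elementary inequality, and then describe the game.

\subsection{Background}
Let $\X$ be a finite set of outcomes, and let $\Theta$ be a set of $N\ge2$ distinct distributions on $\X$. For a distribution $\tau$ on $\Theta$ with mixture $\psi=\sum_\theta\tau(\theta)\theta$, define
\begin{equation}\label{eq:capacity}
Q(\tau)\coloneqq\sum_\theta\tau(\theta)\sum_{x\colon\psi(x)>0}\psi(x)\Bigl(1-\frac{\theta(x)}{\psi(x)}\Bigr)^2
\qquad\text{and}\qquad
\C\coloneqq\sup_\tau Q(\tau)\,.
\end{equation}
Thus, $Q(\tau)$ is the mutual chi-squared-information between a policy drawn from $\tau$ and an outcome drawn from that policy, and $\C$ is the policy set capacity of \citet{eldowa}.

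Besides $1+u\le e^u$, we use the familiar inequality
\begin{equation}\label{eq:exp}
e^u\le 1+u+u^2\qquad\text{for all }u\le1\,.
\end{equation}
It holds because $(1+u+u^2)e^{-u}$ has derivative $u(1-u)e^{-u}$, so its minimum over $(-\infty,1]$ is attained at $u=0$.

\subsection{Problem Setting}
Before the game, the environment draws loss maps $\ell_1,\dots,\ell_T\colon\X\to[0,1]$. In round $t$, the learner picks $\vartheta_t\in\Theta$, an outcome $X_t\sim\vartheta_t$ is sampled, and the learner sees $X_t$ and $\ell_t(X_t)$. With $\ell_t(\theta)\coloneqq\sum_x\theta(x)\ell_t(x)$, the regret is
\[
R_T\coloneqq\max_{\theta\in\Theta}\,\E\sum_{t=1}^T\bigl(\ell_t(\vartheta_t)-\ell_t(\theta)\bigr)\,.
\]
It suffices to bound this expectation for each $\theta$ conditionally on the environment's draw, and then to average. In all proofs, we therefore treat that draw as fixed. The game then has finitely many trajectories, and every expectation is a finite sum. We write $\E_t$ for the expectation given the first $t-1$ rounds, which we call the past.

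\section{The Capacity Bound: A Direct Analysis of EXP4}\label{sec:main}
Algorithm~\ref{alg:exp4} states \textsc{Exp4}. Given the past, $X_t$ has distribution $\psi_t$. Since $p_t$ has full support, an outcome with $\psi_t(x)=0$ has probability zero under every policy and can be ignored.

\begin{algorithm}[ht]
\caption{\textsc{Exp4}}\label{alg:exp4}
\begin{algorithmic}[1]
\State \textbf{Input:} learning rates $\eta_1,\dots,\eta_T$
\For{$t=1,\dots,T$}
\State Set $p_t(\theta)\propto\exp\bigl(-\eta_t\sum_{s<t}\hat\ell_s(\theta)\bigr)$ and $\psi_t=\sum_\theta p_t(\theta)\theta$
\State Play $\vartheta_t\sim p_t$, and receive $X_t\sim\vartheta_t$ and $\ell_t(X_t)$
\State Set $\hat\ell_t(\theta)=\ell_t(X_t)\,\theta(X_t)/\psi_t(X_t)$ for every $\theta\in\Theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Regret Bound for a Fixed Policy Set}
Since $1+2/e<2$, the following theorem implies \eqref{eq:target}.

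\begin{theorem}\label{thm:main}
If Algorithm~\ref{alg:exp4} is run with $\eta_t=\min\bigl\{1,\sqrt{\log N/(e\C t)}\bigr\}$, then for every $T\ge1$,
\[
R_T\le\Bigl(1+\frac2e\Bigr)\max\bigl\{\sqrt{e\C T\log N},\,\log N\bigr\}\,.
\]
\end{theorem}

\begin{proof}
Let
\[
r_t(\theta)\coloneqq\ell_t(X_t)-\hat\ell_t(\theta)=\ell_t(X_t)\Bigl(1-\frac{\theta(X_t)}{\psi_t(X_t)}\Bigr)\,.
\]
This is an unbiased estimate of the regret against $\theta$ in round $t$, because
$\E_t r_t(\theta)=\sum_x(\psi_t(x)-\theta(x))\ell_t(x)=\E_t\ell_t(\vartheta_t)-\ell_t(\theta)$.
From $0\le\ell_t\le1$ and the definitions of $\psi_t$ and $Q$, we read off
\begin{equation}\label{eq:facts}
r_t(\theta)\le1\,,\qquad
\sum_\theta p_t(\theta)r_t(\theta)=0\,,\qquad
\E_t\sum_\theta p_t(\theta)r_t(\theta)^2\le Q(p_t)\,.
\end{equation}
As $\eta_t\le1$, inequality \eqref{eq:exp} gives
\begin{equation}\label{eq:round}
\E_t\sum_\theta p_t(\theta)e^{\eta_t r_t(\theta)}\le1+\eta_t^2Q(p_t)\le e^{\eta_t^2\C}\,.
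\end{equation}

Now define
\[
D_t(\theta)\coloneqq\sum_{s=1}^t\bigl(r_s(\theta)-\eta_s\C\bigr)
\qquad\text{and}\qquad
M_t(\eta)\coloneqq\E\sum_\theta e^{\eta D_t(\theta)}\,.
\]
By the definition of $p_t$, we have $e^{\eta_tD_{t-1}(\theta)}=W_t\,p_t(\theta)$ for a factor $W_t>0$ that is determined by the past and is the same for all $\theta$. Multiplying \eqref{eq:round} by $W_te^{-\eta_t^2\C}$ thus yields
\begin{equation}\label{eq:weight}
\E_t\sum_\theta e^{\eta_tD_t(\theta)}\le\sum_\theta e^{\eta_tD_{t-1}(\theta)}\,.
\end{equation}
Take expectations. Since $M_{t-1}$ is convex and $0\le\eta_t\le\eta_{t-1}$ (with $\eta_0\coloneqq1$),
\[
M_t(\eta_t)\le M_{t-1}(\eta_t)\le\max\bigl\{M_{t-1}(0),\,M_{t-1}(\eta_{t-1})\bigr\}\,.
\]
As $M_{t-1}(0)=N$ and $M_0\equiv N$, induction gives $M_T(\eta_T)\le N$. By Jensen's inequality, $e^{\eta_T\E D_T(\theta)}\le N$ for every $\theta$, which means that
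\begin{equation}\label{eq:general}
R_T\le\frac{\log N}{\eta_T}+\C\sum_{t=1}^T\eta_t\,.
\end{equation}
The first term equals $\max\{\sqrt{e\C T\log N},\log N\}$. The second is at most $\frac2e\sqrt{e\C T\log N}$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

The particular schedule enters only in the last two sentences, so \eqref{eq:general} holds for every deterministic non-increasing sequence of rates in $(0,1]$.

The expectation in the definition of $M_t$ is essential. The induction of \citet{chernovzhdanov} holds on every trajectory, whereas \eqref{eq:round} can fail on a single one. For example, take two policies with disjoint supports, so that $\C=1$, and suppose that a policy of probability $q$ is played and incurs loss $1$. The sum in \eqref{eq:round} is then at least $(1-q)e^{\eta_t}$, which exceeds $e^{\eta_t^2}$ if $\eta_t<1$ and $q$ is small. The capacity appears only after averaging over the outcome.

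\subsection{An Extension to Time-Varying Policies}\label{sec:varying}
Suppose now that policy $\theta$ has a distribution $\theta(\cdot\,;t)$ in round $t$, drawn by the environment before the game and revealed at the start of that round. Algorithm~\ref{alg:exp4} and the loss $\ell_t(\theta)$ use the distributions of the current round. Let $Q_t$ and $\C_t$ be the values of $Q(p_t)$ and $\C$ for these distributions, and let $Z_t\coloneqq\sum_{s\le t}Q_s$.

The next theorem is Theorem~2 of \citet{eldowa}, again with $1+2/e$ in place of $2$. Its learning rates are random, so we apply convexity before taking expectations.

\begin{theorem}\label{thm:varying}
Let $J_1\le\dots\le J_T$ be such that $J_t\ge\C_t$ and $J_t$ is a function of what the learner has observed before choosing $\vartheta_t$. If Algorithm~\ref{alg:exp4} is run with $\eta_t=\sqrt{\frac{\log N}{\log N+e(Z_{t-1}+J_t)}}$, then
\[
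R_T\le\E\Bigl[\Bigl(1+\frac2e\Bigr)\sqrt{eZ_T\log N}+\log N+\sqrt{eJ_T\log N}\Bigr]\,.
\]
In particular, the same bound holds with $\sum_t\C_t$ in place of $Z_T$.
\end{theorem}

\begin{proof}
The rates lie in $(0,1]$ and are non-increasing, and both $\eta_t$ and $Q_t$ are determined by the past. Hence, the derivation of \eqref{eq:weight} remains valid with $Q_t$ in place of $\C$, that is, for $D_t(\theta)\coloneqq\sum_{s\le t}(r_s(\theta)-\eta_sQ_s)$. For $\eta>0$, let
\[
\Phi_t(\eta)\coloneqq\frac1\eta\Bigl(\frac1N\sum_\theta e^{\eta D_t(\theta)}-1\Bigr)\,.
\]
This is the slope of the chord of a convex function over $[0,\eta]$, so it is non-decreasing in $\eta$. Together with \eqref{eq:weight}, this gives $\E_t\Phi_t(\eta_t)\le\Phi_{t-1}(\eta_t)\le\Phi_{t-1}(\eta_{t-1})$. Since $\Phi_0\equiv0$, we obtain $\E\Phi_T(\eta_T)\le0$. On the other hand, for every $\theta$,
\[
\Phi_T(\eta_T)\ge\frac{e^{\eta_TD_T(\theta)-\log N}-1}{\eta_T}\ge D_T(\theta)-\frac{\log N}{\eta_T}\,.
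\]
Therefore,
\[
R_T\le\E\Bigl[\frac{\log N}{\eta_T}+\sum_{t=1}^T\eta_tQ_t\Bigr]\,.
\]
By subadditivity of the square root, the first term is at most $\log N+\sqrt{eZ_T\log N}+\sqrt{eJ_T\log N}$. For the second, $Z_{t-1}+J_t\ge Z_t$ implies that whenever $Q_t>0$,
\[
\eta_tQ_t\le\sqrt{\frac{\log N}{e}}\,\frac{Z_t-Z_{t-1}}{\sqrt{Z_t}}\le2\sqrt{\frac{\log N}{e}}\,\bigl(\sqrt{Z_t}-\sqrt{Z_{t-1}}\bigr)\,.
\]
These bounds sum to $\frac2e\sqrt{eZ_T\log N}$.
\end{proof}

\section{A High-Probability Bound}\label{sec:hp}
We return to a fixed policy set. The proof of Theorem~\ref{thm:main} controls an exponential moment of the \emph{estimated} regret. To control one of the true regret, we replace the update factor $e^{\eta r_t(\theta)}$ with $1/(1-\eta r_t(\theta))$, whose reciprocal is linear in the estimate. Specifically, for a fixed $\eta\in(0,1/2]$, the learner plays $\vartheta_t\sim p_t$, where
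\begin{equation}\label{eq:variant}
p_t(\theta)\propto w_{t-1}(\theta)
\qquad\text{and}\qquad
w_t(\theta)\coloneqq\prod_{s=1}^t\frac1{1-\eta r_s(\theta)}\,.
\end{equation}
This applies the logarithmic smoothing of \citet{sakhi} to the centred estimates. The same linearization underlies the analysis of implicit exploration by \citet{neu}, whose bound for expert advice scales with $K$.

\begin{theorem}\label{thm:hp}
Let $\delta\in(0,1)$ and $\Lambda\coloneqq\log(N/\delta^3)$. With probability at least $1-\delta$, the rule \eqref{eq:variant} with $\eta=\min\bigl\{1/2,\sqrt{\Lambda/(3\C T)}\bigr\}$ satisfies
\[
\sum_{t=1}^T\ell_t(\vartheta_t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta)\le2\max\bigl\{\sqrt{3\C T\Lambda},\,2\Lambda\bigr\}\,.
\]
\end{theorem}

\begin{proof}
Let $\theta^*$ attain the minimum; it is deterministic because the losses are fixed. The unbiasedness of $r_t$ and the facts in \eqref{eq:facts} still hold, since $p_t$ has full support and is determined by the past. The left-hand side of the claim is $G\coloneqq\sum_t(g_t+d_t)$, where $g_t\coloneqq\E_tr_t(\theta^*)$ and $d_t\coloneqq\ell_t(\vartheta_t)-\E_t\ell_t(\vartheta_t)$. We claim that
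\[
\E\,w_T(\theta^*)\le Ne^{2\eta^2\C T}\,,\qquad
\E\,\frac{e^{\eta\sum_tg_t}}{w_T(\theta^*)}\le1\,,\qquad
\E\,e^{\eta\sum_td_t}\le e^{\eta^2\C T}\,.
\]
Each bound follows by iterating a one-round inequality. For the first, $1/(1-u)\le1+u+2u^2$ holds for $u\le1/2$, so \eqref{eq:facts} gives $\E_t\sum_\theta w_t(\theta)\le(1+2\eta^2\C)\sum_\theta w_{t-1}(\theta)$. For the second,
\[
\E_t\bigl[e^{\eta g_t}(1-\eta r_t(\theta^*))\bigr]=e^{\eta g_t}(1-\eta g_t)\le1\,.
\]
For the third, we have $d_t\le1$, $\E_td_t=0$, and $\E_td_t^2=\sum_\theta p_t(\theta)(\E_tr_t(\theta))^2\le\C$ by Jensen's inequality and \eqref{eq:facts}. Hence, $\E_te^{\eta d_t}\le e^{\eta^2\C}$ by \eqref{eq:exp}.

The product of the three random variables is $e^{\eta G}$, so H\"older's inequality gives $\E e^{\eta G/3}\le N^{1/3}e^{\eta^2\C T}$. By Markov's inequality, $G\le\Lambda/\eta+3\eta\C T$ with probability at least $1-\delta$. The first term equals $\max\{\sqrt{3\C T\Lambda},2\Lambda\}$, and the second is at most $\sqrt{3\C T\Lambda}$.
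\end{proof}

\section{Conclusions and Future Directions}
We have derived the capacity bound for \textsc{Exp4} from two facts: the capacity limits the expected growth of the total weight in one round, and this weight is convex in the learning rate. The best-of-both-worlds guarantees of \citet{eldowa} use finer information, since they charge each decrease of the rate to the entropy of $p_t$ rather than to $\log N$. It would be interesting to find an equally short invariant for them. Another question is whether Theorem~\ref{thm:hp} extends to the adaptive rates of Theorem~\ref{thm:varying}.

\end{document}
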